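# Nearly Tight Long-Horizon Regret for Private Online Convex Learning against Adaptive and Delayed Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $\epsilon$-differentially private online learning, for $\epsilon\le1$, with full information and convex 1-Lipschitz costs on the unit ball of $\mathbb R^p$. The adversary can react to each output after a known delay of $D\ge1$ rounds. Thus $D=1$ is the usual adaptive adversary and $D=T$ is the oblivious one. We prove that every private algorithm has worst-case expected regret

$$\Omega\Big(\min\Big\{T,\ \sqrt{pT/\epsilon},\ \sqrt T+\tfrac p\epsilon (T/D)^{1/4}\Big\}\Big).$$

We also give an algorithm with regret $O(\sqrt T)+\tilde O\big(\frac p\epsilon(T/D)^{1/4}+\frac{p^3}\epsilon\big)$, without assuming smoothness. Together with the algorithm of Smith and Thakurta (2013), this determines the optimal regret in all four parameters, up to logarithmic factors, whenever $T/D\ge p^8$.

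## 1 Introduction

Smith and Thakurta [ST13] gave a private online algorithm for convex costs with regret $\tilde O(\sqrt{pT/\epsilon})$, even when the costs react to its outputs. Their first open question asks whether $1/\epsilon$ can be moved into a term of lower order than $\sqrt T$. Later work achieved this, up to logarithms, for cost sequences fixed in advance. We show that it can also be done when the costs react to past outputs, and we find how small the lower-order term can be.

**Online Convex Learning:** Let $\mathcal C$ be a convex body contained in the Euclidean unit ball $\mathbb B^p$. In round $t$ the algorithm outputs $w_t\in\mathcal C$ and then receives a convex, 1-Lipschitz function $f_t:\mathcal C\to\mathbb R$. Its regret is

$$\mathrm{Regret}(T)=\sum_{t=1}^T f_t(w_t)-\min_{w\in\mathcal C}\sum_{t=1}^T f_t(w).$$

An adversary has *delay* $D\in\{1,\dots,T\}$ if $f_t$ depends only on $w_1,\dots,w_{t-D}$ and its own coins. This scale lies between the two adversaries defined in [ST13]: the oblivious one, and the strongly adaptive one, who also sees $w_t$. Our lower bound applies to the strongly adaptive adversary as well. Our upper bound does not.

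**Differential Privacy, and the Challenge of Adaptive Costs:** Throughout, $0<\epsilon\le1$.

**Definition 1** (Differential privacy [DMNS06, DNPR10]). *An online algorithm is $\epsilon$-differentially private if replacing one function in a fixed cost sequence changes the probability of any event about $(w_1,\dots,w_T)$ by a factor of at most $e^\epsilon$.*

This definition is equivalent to its adaptive variant (see [ST13, footnote 1]), so adaptivity matters only for regret. Tree-based aggregation reuses each noise vector for many rounds, and an adversary can learn that noise and bet against it. Fresh noise cannot be learned in advance, but it must be much larger. With nonlinear costs, large noise is expensive even when it has mean zero.

**Previous Approaches:** The bound $O(\sqrt{pT\log^{2.5}T/\epsilon})$ follows from [ST13, Theorem 4 and inequality (17)]. Kairouz et al. [KMS+21] improve the dependence on $p$ under approximate privacy. We know of no earlier bound for general convex costs and adaptive adversaries in which $1/\epsilon$ appears only in a term of lower order than $\sqrt T$.

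For fixed sequences, more is known. Agarwal and Singh [AS17] obtain $O(\sqrt T)+\tilde O(p/\epsilon)$ for linear costs. For convex costs, lazy algorithms [AKST24, AKLT24] reach $\tilde O(\sqrt T+\sqrt p\,T^{1/3}/\epsilon^{2/3})$ under approximate privacy. Asi et al. [AFK+26] recently obtained $\tilde O(p^2\sqrt T+p^5/\epsilon)$ under pure privacy, even without convexity.

The best lower bound we know of for our problem is $\Omega(\sqrt T+\min\{T,p/\epsilon\})$, inherited from the batch setting [HT10, BST14]. Strong lower bounds against adaptive adversaries are known for prediction from experts [AFKT23, LY26], but they need a large number of experts.

**Our Results:** Table 1 summarizes our bounds. When $T/D\ge p^8$, they give three regimes, up to logarithmic factors.

- If $TD\le(p/\epsilon)^2$, the guarantee of [ST13] cannot be improved. This holds in every dimension.
- If $(p/\epsilon)^2\le TD\le(p/\epsilon)^4$, the optimal regret is $\frac p\epsilon(T/D)^{1/4}$.
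- If $TD\ge(p/\epsilon)^4$, the optimal regret is the nonprivate $\sqrt T$.

| Adversary | Previous upper bound | Our upper bound | Lower bound (Theorem 2) |
|---|---|---|---|
| Adaptive ($D=1$) | $\tilde O(\sqrt{pT/\epsilon})$ [ST13] | $O(\sqrt T)+\tilde O\big(\frac{pT^{1/4}+p^3}\epsilon\big)$ | $\Omega\big(\sqrt T+\frac{pT^{1/4}}\epsilon\big)$ |
| Delay $D$ | $\tilde O(\sqrt{pT/\epsilon})$ [ST13] | $O(\sqrt T)+\tilde O\big(\frac{p(T/D)^{1/4}+p^3}\epsilon\big)$ | $\Omega\big(\sqrt T+\frac{p(T/D)^{1/4}}\epsilon\big)$ |

Table 1: Expected regret under pure privacy for convex 1-Lipschitz costs on $\mathbb B^p$. The last column assumes $TD\ge(p/\epsilon)^2$. The notation $\tilde O$ hides powers of $\log T$.

Our algorithm stores the cost functions and samples exactly from log-concave densities. We make no claim about its time or space.

Below, $c$ and $C$ denote positive universal constants, $G$ is a standard Gaussian vector in $\mathbb R^p$, and $\|x\|_A^2=x^\top Ax$. Full proofs are in the appendices.

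## 2 Private Online Learning: A Lower Bound

The adversary plants a secret direction in a few random rounds. From each cost it subtracts whatever the outputs it has seen reveal about that direction.

Fix a private algorithm and a small universal constant $\kappa$. Put

$$b=\min\{T,\kappa p/\epsilon\},\qquad K=\big\lceil\max\{b,\sqrt{TD}\}\big\rceil,\qquad n=\lfloor T/K\rfloor .$$

The adversary plays $n$ blocks of $K$ rounds, and uses the zero cost in any remaining rounds. In each block it draws a uniform secret $v\in\{\pm p^{-1/2}\}^p$ and independent bits $a_1,\dots,a_K$, each with mean $b/K$.

Number the rounds of the block $1,\dots,K$. Let $\mathcal H$ consist of all outputs, secrets and bits from earlier blocks. The cost in round $i$ is $\langle g_i,\cdot\rangle$, where

$$g_i=\tfrac12a_i(v-\mu_{i-D}),\qquad \mu_i=\mathbb E[v\mid \mathcal H,w_1,\dots,w_i,a_1,\dots,a_{i-1}],\tag{1}$$

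and $\mu_i=0$ for $i\le0$. The definition is not circular, because $\mu_i$ depends only on the strategy before round $i$. This adversary has delay $D$, and $\|g_i\|\le1$.

**Theorem 2** (Lower bound). *For all $p\ge1$, $1\le D\le T$ and $\epsilon\le1$, every $\epsilon$-differentially private algorithm on $\mathbb B^p$ has expected regret at least $c\mathcal R$ against some adversary with delay $D$ and 1-Lipschitz linear costs, where*

$$\mathcal R=\min\Big\{T,\ \sqrt{pT/\epsilon},\ \sqrt T+\tfrac p\epsilon(T/D)^{1/4}\Big\}.$$

*Proof Sketch.* Privacy keeps the martingale $\mu_i$ small. The block sums therefore form a random walk with steps of length about $b$, and the best fixed point gains about $b\sqrt n$. The algorithm profits only from the last $D$ increments of $\mu_i$, which give it about $b\sqrt{\kappa D/K}$ per block. Since $nD\le K$, this is not enough. See Appendix A. $\square$

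Bounding a player's profit by the variation of a posterior martingale is a technique from repeated games [AM95]. Random thinning of the costs is also used in [LY26].

**Two experts:** Take $p=D=1$, identify two experts with $w=\pm1$, and give them losses $(1\pm g_t)/2$. At $\epsilon=T^{-1/2}$, Theorem 2 gives regret $\Omega(T^{3/4})$. So the bound of [AS17], which is $\tilde O(\sqrt T)$ here, does not extend to adaptive adversaries, although [AFKT23, Table 1] lists it for them. The proof in [AS17] replaces all the noise by a single draw, which is valid for fixed sequences.

## 3 Private Online Learning: An Algorithm for General Convex Costs

Round $D$ down to a power of two, which only strengthens the adversary. From now on, $K$ is the power of two in $[\sqrt{TD},2\sqrt{TD})$, and $\ell=\ln(eT)$.

### 3.1 Running Sums with Fresh Noise

As in [ST13], we release noisy sums of gradients, using the dyadic decomposition of [DNPR10, CSS11]. Our noise is designed so that, with high probability, each of its terms is either kept permanently or discarded before the adversary can react to it.

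Put
$$s=25\log_2(2K)/\epsilon,\qquad \rho=T^{-3},\qquad \tau^2=s^2(p+\ln(1/\rho)).$$
Let $\psi$ be the density on $\mathbb R^p$ proportional to $e^{-\|x\|/s}$. Let $I$ range over the dyadic subintervals of $\{1,\dots,K\lceil T/K\rceil\}$ of length at most $K$. There are at most $6T$ of them. Draw independently:

- $\nu_j\sim\psi$ for $j\ge1$;
- $\zeta_I\sim\mathcal N(0,\tau^2(K/D)I_p)$ for each $I$ with $|I|\le D$;
- $J_I$ for each $I$, drawn from $\psi$ with probability $\rho$ and equal to zero otherwise.

The noise at position $i$ is

$$Z_i=M_i+\xi_i+\sum_{I\ni i}J_I,\qquad M_i=\sum_{j:\,jK<i}\nu_j,\qquad \xi_i=\sum_{I\ni i,\ |I|\le D}\zeta_I .\tag{2}$$

The $J_I$ are almost always zero. Their role is to make the privacy pure, in the spirit of purification [LWMW25].

**Lemma 3.** *Let $\|u\|\le2$ and $i_0\ge1$. Adding $u$ to every $Z_i$ with $i>i_0$ changes the joint density of $(Z_i)$ by a factor of at most $e^{\epsilon/3}$.*

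### 3.2 The Algorithm

Extend each cost to $\mathbb R^p$ by $f(x)=\min_{y\in\mathcal C}\{f(y)+\|x-y\|\}$. The extension is convex and 1-Lipschitz. Since the projection $\Pi_{\mathcal C}$ is nonexpansive, $f(\Pi_{\mathcal C}x)\le f(x)$.

Choose universal constants in this order: $c_0$ small, $C_1$ large, $C_2$ large. Set

$$\gamma=c_0/\ell,\quad \Delta=10^{-6}\gamma,\quad \eta=10^{-6}\Delta,\quad k=\Big\lceil\frac{4000p\ell}{\Delta^2}\Big\rceil,\quad N=\Big\lceil \frac{C_1p\ell^3}{\eta^2}\Big\rceil,$$

$$\lambda=\sqrt T+\frac{C_2}\epsilon\Big(p\,(T/D)^{1/4}\ell^4+p^3\ell^9\Big),\qquad \beta=\frac{p\ell}\lambda .$$

We use the AboveThreshold mechanism [DR14, Section 3.6]. Given up to $T$ queries of sensitivity $O(1)$, it fires at the first one that exceeds a threshold. It can be made $(\epsilon/3)$-private, with all comparisons correct to within $O(\ell/\epsilon)$ except with probability $T^{-10}$.

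---

**Algorithm 1** Private learning in phases

Start with $F=0$, and repeat the following *phase* until round $T$ ends. After every $k$ phases (a *run*), reset $F$ to zero.

1. Draw $N$ independent points from the density $\pi(w)\propto\exp(-\beta F(w)-p\ell\|w\|^2/2)$ on $\mathcal C$. Let $\hat m$ and $\hat\Sigma$ be their empirical mean and covariance. Put $L=\hat\Sigma^{1/2}$ and $A=34\beta\hat\Sigma$.
2. Draw a new copy of the noise (2). Start a new AboveThreshold with threshold $\Delta/\beta$. Put $S_0=0$ and $H_0=0$.
3. For rounds $i=1,2,\dots$ of the phase:
   - **Output** $\Pi_{\mathcal C}\big(\hat m-A(S_{i-1}+Z_i)\big)$, and receive the cost $f_i$.
   - Let $g_i$ be the least-norm subgradient of $f_i$ at $\hat m$. Define
   $$r_i(x)=f_i(x)-f_i(\hat m)-\langle g_i,x-\hat m\rangle,\qquad h_i=\mathbb E_G\,r_i(\hat m+\gamma LG).$$
   - Put $S_i=S_{i-1}+g_i$ and $H_i=H_{i-1}+h_i$.
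   - Pass $Q_i=\max\{\|S_i\|_{\hat\Sigma},\,H_i/\Delta\}$ to AboveThreshold. End the phase if it fires or if $i=\lceil T/p\rceil$.
4. Add the costs of the phase to $F$.

---

The density $\pi$ is that of regularized exponential weights, as in [AKST24]. Algorithm 1 improves on it in two ways. It moves further in response to the linear part $S_i$, and it stays closer to the mean, so it pays less for the nonlinear part measured by $H_i$. A phase in which the threshold fires therefore earns a fixed surplus. After $k$ phases, the surplus pays for forgetting the past. Each cost thus influences only $kN$ samples.

Earning a surplus over exponential weights so that few samples are needed is an idea of [AFK+26]. Their analysis needs the costs to be independent of the sampled points. We use the points only to estimate two moments, which remain valid whatever the adversary does. Restarting once regret is negative is familiar from convex bandits [BLE17].

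The sharp dependence on $p$ rests on a fact of convex geometry. A Gaussian with the mean and covariance of $\pi$, shrunk by only a logarithmic factor, lies with high probability in any given convex set that holds most of the mass of $\pi$. This is a form of a theorem of Bizeul and Klartag [BK25]. We prove the version we need in Appendix C.

### 3.3 Privacy and Regret Guarantees

**Theorem 4** (Privacy guarantee). *Algorithm 1 satisfies Definition 1.*

**Theorem 5** (Regret guarantee). *Let $\mathcal C\subseteq\mathbb B^p$ be a convex body, $\epsilon\le1$ and $1\le D\le T$. Against every adversary with delay $D$ and convex 1-Lipschitz costs, Algorithm 1 satisfies*

$$\mathbb E[\mathrm{Regret}(T)]=O\Big(\sqrt T+\frac p\epsilon(T/D)^{1/4}\ell^4+\frac{p^3}\epsilon\ell^9\Big).$$

These are proved in Appendices B and D. If $T/D\ge p^8$, then $p^3\le p(T/D)^{1/4}$. Taking the best of Algorithm 1, the algorithm of [ST13] and a constant output, we obtain the following.

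**Corollary 6** (Optimal regret). *If $T/D\ge p^8$ and $\epsilon\le1$, the minimax expected regret of $\epsilon$-differentially private algorithms on $\mathbb B^p$, for convex 1-Lipschitz costs and delay $D$, lies between $c\mathcal R$ and $C\ell^9\mathcal R$.*

## 4 Open Questions

First, we have not determined the optimal regret for all parameters with $T/D<p^8$. How far can the term $p^3/\epsilon$ be reduced?

Second, the algorithm of [ST13] uses one gradient per round and stores $O(\log T)$ vectors. Can the rate in Corollary 6 be attained under those restrictions?

Finally, how does the optimal regret depend on the delay for strongly convex costs, or under bandit feedback?

## A Proof of the Lower Bound (Theorem 2)

Independent random signs in one coordinate force regret $c\sqrt T$ without any privacy assumption. This proves the theorem if $b<1$, since then $\mathcal R\le\sqrt{T/\kappa}$. So assume $b\ge1$.

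Round the outputs to an arbitrarily fine finite net of $\mathbb B^p$, and let the adversary use the rounded outputs. This preserves privacy and changes the regret by an arbitrarily small amount. All random variables below then take finitely many values. On histories of probability zero, set $\mu_i=0$.

**The secret stays hidden.** Fix a block, and condition on $\mathcal H$ in this step and the next. Let $|a|=\sum_ia_i$.

Fix also the bits and the outputs of the block. Each value of $v$ then determines a cost sequence through (1). The likelihood of $v$ is the probability that the algorithm, run on that fixed sequence, produces all the observed outputs. Two such sequences differ in at most $|a|$ rounds. By group privacy, every value of $v$ has posterior probability at most $e^{\epsilon|a|}2^{-p}$.

Let $\bar\mu$ be the mean of this posterior. Jensen's inequality and $\cosh x\le e^{x^2/2}$ give

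$$e^{p\|\bar\mu\|^2}\le e^{\epsilon|a|}\,2^{-p}\sum_v e^{p\langle\bar\mu,v\rangle}\le e^{\epsilon|a|+p\|\bar\mu\|^2/2}.$$

Hence $\|\bar\mu\|^2\le2\epsilon|a|/p$. Each $\mu_i$ is a conditional expectation of $\bar\mu$, so

$$\mathbb E\|\mu_i\|^2\le2\epsilon b/p\le2\kappa.\tag{3}$$

**The algorithm gains little.** The bit $a_i$ is independent of $v$ and of everything conditioned on in $\mu_i$. Therefore

$$\mathbb E\langle g_i,w_i\rangle=\frac b{2K}\,\mathbb E\langle\mu_i-\mu_{i-D},w_i\rangle\ge-\frac b{2K}\,\mathbb E\|\mu_i-\mu_{i-D}\|.$$

The increments of the martingale $(\mu_i)$ are orthogonal, and each occurs in at most $D$ of these differences. By (3), $\sum_i\mathbb E\|\mu_i-\mu_{i-D}\|^2\le2\kappa D$. By Cauchy–Schwarz, the expected cost of the block is at least $-b\sqrt{\kappa D/(2K)}$. Since $nD\le K$, the total expected cost is at least $-b\sqrt{\kappa n/2}$.

**The best fixed point gains more.** Let $U_j$ be the sum of the $g_i$ in block $j$, and let $U=\sum_jU_j$. The best fixed point has cost $-\|U\|$. We have $\mathbb E[U_j\mid\mathcal H]=0$. For $\kappa\le1/4$, (3) gives

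$$\mathbb E\langle U_j,v\rangle=\frac b{2K}\sum_{i=1}^K\big(1-\mathbb E\|\mu_{i-D}\|^2\big)\ge\frac b4 .$$

Thus $\mathbb E\|U\|^2\ge nb^2/16$.

Also $\|U_j\|\le|a|$, and $\mathbb E|a|^4\le15b^4$ because $b\ge1$. Burkholder's inequality for Hilbert-space martingales gives

$$\mathbb E\|U\|^4\le C\,\mathbb E\Big(\sum_j\|U_j\|^2\Big)^2\le15Cn^2b^4.$$

By Hölder's inequality, $\mathbb E\|U\|\ge(\mathbb E\|U\|^2)^{3/2}(\mathbb E\|U\|^4)^{-1/2}\ge c_1b\sqrt n$, for a constant $c_1\le1/2$ that does not depend on $\kappa$.

Take $\kappa=c_1^2/2$. The expected regret is then at least $c_1b\sqrt n/2$. Since $n\ge T/(2K)$ and $K\le2\max\{b,\sqrt{TD}\}$,

$$b\sqrt n\ge\tfrac12\min\{\sqrt{bT},\,b(T/D)^{1/4}\}\ge\tfrac\kappa2\min\Big\{T,\sqrt{pT/\epsilon},\tfrac p\epsilon(T/D)^{1/4}\Big\}.$$

The better of this adversary and the random-sign adversary forces regret $c\mathcal R$. $\square$

## B Privacy Guarantee for Algorithm 1

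**Lemma 7.** *Let $\varphi$ be the density of $\mathcal N(0,\tau^2I_p)$, and let $q=(1-\rho)\varphi+\rho\,\varphi*\psi$. Then $\ln q$ is $(4/s)$-Lipschitz.*

*Proof.* We show $\|\nabla q\|\le4q/s$. First, $\|\nabla(\varphi*\psi)\|\le(\varphi*\psi)/s$ everywhere. Fix $x$ and put $y=s\|x\|/\tau^2$, so that $\|\nabla\varphi(x)\|=y\varphi(x)/s$. If $y\le4$ we are done.

Suppose $y>4$, and write $\Lambda=\tau^2/s^2=p+\ln(1/\rho)$. The second moment of $\psi$ is $p(p+1)s^2\le2p\tau^2$. Using $\psi(x-z)\ge e^{-\|x\|/s}\psi(z)$ and then Jensen's inequality,

$$(\varphi*\psi)(x)\ge e^{-\|x\|/s}\int\varphi\,\psi\ge e^{-\|x\|/s-p}\varphi(0).$$

Hence

$$\frac{\rho\,(\varphi*\psi)(x)}{\varphi(x)}\ge e^{\Lambda(y^2/2-y-1)}\ge e^{y-1}\ge y .$$

So $\|\nabla\varphi(x)\|\le q(x)/s$, and $\|\nabla q(x)\|\le2q(x)/s$. $\square$

*Proof of Lemma 3.* Let $j=\lceil i_0/K\rceil$. The set $\{i>i_0\}$ is the disjoint union of $\{i>jK\}$ and at most $\log_2K$ dyadic intervals. We shift these pieces one at a time. A shift on $\{i>jK\}$ is a shift of $\nu_j$, which costs a factor of $e^{2/s}$.

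For a dyadic interval $I$, we claim that in distribution $Z=Z'+(\zeta+J_I)\mathbf 1_I$, where $\zeta\sim\varphi$ and $Z',\zeta,J_I$ are independent.

- If $|I|\le D$, split $\zeta$ off the Gaussian $\zeta_I$, whose variance is at least $\tau^2$.
- If $|I|>D$, average $\zeta_{I'}$ over the dyadic intervals $I'\subset I$ of length $D$. There are at most $K/D$ of them, so the average has variance at least $\tau^2$. It is independent of the deviations from the average, and we split $\zeta$ off it.

By Lemma 7, a shift on $I$ costs a factor of $e^{8/s}$. The total exponent is at most $(2+8\log_2K)/s\le\epsilon/3$. $\square$

*Proof of Theorem 4.* The outputs are a function of the transcript consisting of the samples, the threshold answers and the vectors $S_{i-1}+Z_i$. Fix such a transcript. It determines the phases and each $\hat m$ and $\hat\Sigma$, so $g_i$ and $h_i$ depend only on the cost of their own round. The density of the transcript is a product, over phases, of a sampling factor, a threshold factor and a noise factor. Replacing one cost has three effects.

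1. In its own phase, it shifts a suffix of the sums by a vector of norm at most 2. By Lemma 3, the noise factor changes by at most $e^{\epsilon/3}$.
2. In its own phase, it changes each $Q_i$ by $O(1)$. Indeed $\operatorname{tr}\hat\Sigma\le1$, so $\|g_i\|_{\hat\Sigma}\le1$ and $0\le h_i\le2\gamma$. The threshold factor changes by at most $e^{\epsilon/3}$.
3. It affects at most $kN$ samples, all in its own run. The difference of two costs oscillates by at most 4 on $\mathcal C$, so the density of each sample changes by at most $e^{4\beta}$. Since $kN=O(p^2\ell^8)$, we have $4\beta kN\le\epsilon/3$ for large $C_2$. $\square$

## C Gaussians inside Log-concave Measures

We use the following facts about a log-concave random vector $X\in\mathbb R^p$ with mean zero and covariance $I_p$.

- **(F1)** A closed halfspace within distance $d$ of the origin has probability at least $1/e-d$ [LV07, Section 5].
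- **(F2)** $\Pr[\|X\|>t\sqrt p]\le e^{1-t}$ [LV07, Section 5]. Applying this to one-dimensional marginals and expanding the exponential gives $\ln\mathbb Ee^{\langle y,X\rangle}\le4\|y\|^2$ for $\|y\|\le1/2$.
- **(F3)** $\operatorname{Var}g(X)\le C\ln(2p)\,\mathbb E\|\nabla g(X)\|^2$ for smooth $g$ [Kla23].

For a convex set $\mathcal K$ containing the origin in its interior, write $\|x\|_{\mathcal K}=\inf\{t>0:x\in t\mathcal K\}$. The next proof follows the method of [EL14, BK25].

**Lemma 8.** *Let $X$ be as above, with bounded support. Let $\mathcal K$ be closed and convex, with $\Pr[X\in\mathcal K]\ge0.99$. Then $\mathcal K\supseteq\frac14\mathbb B^p$ and $\mathbb E\|G\|_{\mathcal K}\le C\ln(2p)$.*

*Proof.* If a point of $\frac14\mathbb B^p$ lay outside $\mathcal K$, a separating halfspace would have probability at least $1/e-1/4>0.01$. This proves the inclusion.

Stochastic localization [Eld13, LeV17] provides a Brownian motion $W$ and random log-concave probability measures $\pi_t$, starting from the law of $X$, such that $\pi_t(E)$ is a continuous martingale for every Borel set $E$. Their means $a_t$ and covariances $\Gamma_t$ satisfy

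$$da_t=\Gamma_t\,dW_t,\qquad d\Gamma_t=\sum_iB_i\,dW_{i,t}-\Gamma_t^2\,dt,\qquad B_i=\mathbb E_{x\sim\pi_t}[y_i\,yy^\top],$$

where $y=x-a_t$. Let $\theta$ be the first time at which $\|\Gamma_t-I_p\|\ge1/2$ or $\pi_t(\mathcal K^c)\ge1/3$. By (F1) with $d=0$, we have $a_t\in\mathcal K$ for $t\le\theta$.

We show that $\theta$ is unlikely to be small. For a unit vector $u$, let $B_u=\sum_iu_iB_i$. Before time $\theta$, Cauchy–Schwarz and (F3) give

$$\|B_u\|_F^2=\operatorname{Cov}_{\pi_t}\big(\langle u,y\rangle,\,y^\top B_uy\big)\le C\sqrt{\ln(2p)}\,\|B_u\|_F .$$

By the symmetry of third moments, $u^\top(\sum_iB_i^2)u=\|B_u\|_F^2$. Hence $\|\sum_iB_i^2\|\le v_0$, where $v_0=C^2\ln(2p)$.

Let $Y_t$ be the martingale part of $\Gamma_{t\wedge\theta}-I_p$. The second derivative of $\operatorname{tr}\exp$ at $Y$ in direction $B$ is at most $\operatorname{tr}(e^YB^2)$. By Itô's formula, $e^{-z^2v_0t/2}\operatorname{tr}e^{zY_t}$ is therefore a supermartingale for every real $z$. Taking $z=\pm1/(4v_0t_0)$ gives

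$$\Pr\Big[\sup_{t\le t_0}\|Y_t\|\ge\tfrac14\Big]\le2p\,e^{-1/(32v_0t_0)}.$$

For $t_0=c/\ln^2(2p)$, this is at most $0.02$, and the drift of $\Gamma_{t\wedge\theta}$ up to time $t_0$ has norm less than $1/4$. By Doob's inequality, $\pi_t(\mathcal K^c)$ reaches $1/3$ with probability at most $0.03$. So $\Pr[\theta\le t_0]\le0.05$.

Let $\tilde a_t=a_{t\wedge\theta}+\frac12(W_t-W_{t\wedge\theta})$. Its diffusion matrix is always at least $I_p/2$. The function $\Phi(t,x)=\mathbb E\|x+\frac12\sqrt{t_0-t}\,G\|_{\mathcal K}$ is convex and Lipschitz in $x$, and satisfies $\partial_t\Phi+\frac18\operatorname{tr}\nabla^2\Phi=0$. Thus $\Phi(t,\tilde a_t)$ is a submartingale, and

$$\tfrac12\sqrt{t_0}\,\mathbb E\|G\|_{\mathcal K}\le\mathbb E\|\tilde a_{t_0}\|_{\mathcal K}\le1+0.05\cdot\tfrac12\sqrt{t_0}\,\mathbb E\|G\|_{\mathcal K}.$$

The second inequality uses $a_{t_0\wedge\theta}\in\mathcal K$, subadditivity and the strong Markov property. Rearranging gives $\mathbb E\|G\|_{\mathcal K}\le3/\sqrt{t_0}$. $\square$

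In a phase of Algorithm 1, let $m$ and $\Sigma$ be the mean and covariance of $\pi$. Call the estimates *accurate* if

$$\|\hat m-m\|_{\Sigma^{-1}}\le\eta\qquad\text{and}\qquad\tfrac12\Sigma\preceq\hat\Sigma\preceq2\Sigma .$$

**Lemma 9.** *Suppose $p\le T$ and the estimates are accurate. Let $r\ge0$ be convex and $2T$-Lipschitz on $\mathbb R^p$, with $r(\hat m)=0$. Put $H=\mathbb E\,r(\hat m+\gamma LG)$. Then $\pi\{r\ge H-1\}\ge0.01$.*

*Proof.* Suppose not. Then $H\ge1$, and Lemma 8 applies to $\mathcal K=\Sigma^{-1/2}(\{r\le H-1\}-m)$. In particular, $\|\cdot\|_{\mathcal K}$ is 4-Lipschitz.

The Gaussian vector $G'=\Sigma^{-1/2}LG$ has covariance at most $2I_p$. By Jensen's inequality, $\mathbb E\|G'\|_{\mathcal K}\le\sqrt2\,\mathbb E\|G\|_{\mathcal K}$. By Gaussian concentration, $\|G'\|_{\mathcal K}\le C\ell$ except with probability $(4T)^{-2}$. In that case, for small $c_0$,

$$\|\Sigma^{-1/2}(\hat m-m)+\gamma G'\|_{\mathcal K}\le4\eta+C\gamma\ell\le1,$$

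which means $r(\hat m+\gamma LG)\le H-1$.

Since $\operatorname{tr}\hat\Sigma\le1$, the second moment of $r(\hat m+\gamma LG)$ is at most $(2T)^2$. By Cauchy–Schwarz, the exceptional event contributes at most $1/2$ to $H$. Hence $H\le H-1/2$, a contradiction. $\square$

## D Regret Guarantee for Algorithm 1

We prove Theorem 5 by showing that the expected regret is $O(\lambda)$. Regret always lies in $[-2T,2T]$, so we may assume $\lambda\le T$. Then $p$, $N$ and $ps$ are at most $T$.

### D.1 Averaging Out the Noise

Draw the noise for all of the at most $T$ phases in advance. Some $J_I$ is nonzero with probability at most $6/T$. Setting them all to zero changes the expected regret by at most 24, and we analyze that version.

Each $\xi_i$ has law $\mathcal N(0,\sigma^2I_p)$, where

$$\sigma^2=\tau^2(K/D)\log_2(2D),\qquad\text{so}\qquad\sigma\le C\sqrt p\,\ell^2(T/D)^{1/4}/\epsilon.\tag{4}$$

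Consider the event that round $t$ is position $i$ of a given phase. The variables that make up $\xi_i$ affect only the outputs in one window of $D$ rounds containing $t$. These outputs all come after round $t-D$. The phase boundaries and estimates depend only on the costs and on separate coins. So changing these variables changes neither the event, nor the costs up to round $t$, nor $\hat m$, $A$, $S_{i-1}$ and $M_i$. This is the only place where the delay is used.

We may therefore average over $\xi_i$ with everything else fixed. The cost of the round is then at most

$$f_i(\hat m)-\langle g_i,A(S_{i-1}+M_i)\rangle+\bar r_i,\qquad \bar r_i=\mathbb E_G\,r_i\big(\hat m-A(S_{i-1}+M_i+\sigma G)\big).$$

Write $S,H,M$ for the values in the last round of a phase, and $\phi$ for the sum of its costs. With $M_0=0$, we have the identities

$$\sum_i\langle g_i,AS_{i-1}\rangle=\tfrac12\|S\|_A^2-\tfrac12\sum_i\|g_i\|_A^2,$$

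$$\sum_i\langle g_i,AM_i\rangle=\langle S,AM\rangle-\sum_i\langle S_{i-1},A(M_i-M_{i-1})\rangle .$$

Each increment $M_i-M_{i-1}$ is centered. It is independent of $A$, of $S_{i-1}$, and of whether the phase reaches position $i$. So the last sum has mean zero. Define

$$\mathcal L=\phi(\hat m)-\tfrac12\|S\|_A^2-\langle S,AM\rangle+\sum_i\bar r_i+\tfrac12\sum_i\|g_i\|_A^2 .$$

We have shown that

$$\mathbb E[\mathrm{Regret}(T)]\le24+\mathbb E[\mathcal X],\qquad \mathcal X=\sum_{\text{phases}}\math cal L-\min_{w\in\mathcal C}\sum_tf_t(w).\tag{5}$$

### D.2 The Good Event

Except with probability $O(T^{-9})$, the following hold in every phase.

**(E1)** *The estimates are accurate, and $\hat\Sigma\preceq\frac2{p\ell}I_p$.* By (F2), the whitened samples can be truncated at norm $C\sqrt p\,\ell$ with negligible error. The vector and matrix Bernstein inequalities then bound the errors in their mean and covariance by $C\sqrt{p\ell^3/N}\le\eta$. The Brascamp–Lieb inequality gives $\Sigma\preceq I_p/(p\ell)$.

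**(E2)** *In every round $\beta Q_i\le2\Delta$. If the threshold fires, then $\beta Q_i\ge\Delta/2$ in that round.* The comparison error is $O(\ell/\epsilon)$, and one round changes $Q_i$ by $O(1)$. Both are less than $\Delta/(2\beta)$ for large $C_2$.

**(E3)** *In every round $\beta\|M_i\|_{\hat\Sigma}\le\eta$.* Because phases have length at most $\lceil T/p\rceil$, the sum $M_i$ has at most $T/(pK)$ terms. They are independent and symmetric, and their Gamma-distributed norms are at most $Csp\ell$ with high probability. The vector Hoeffding inequality gives $\|M_i\|\le Csp\ell^{3/2}\sqrt{T/(pK)}$. With (E1), for large $C_2$,

$$\beta\|M_i\|_{\hat\Sigma}\le\frac{Cp\ell^3(T/D)^{1/4}}{\lambda\epsilon}\le\eta .$$

It remains to control $\mathcal X$ when this event fails. We always have $\|A\|\le1$, so $\mathcal X\le CT(T+\max\|M_i\|)$, with the maximum taken over all phases and positions. Since $\mathbb E\max\|M_i\|^2\le T^3p(p+1)s^2\le2T^5$, we get $\mathbb E[\mathcal X_+^2]\le CT^7$. By Cauchy–Schwarz, the bad event contributes $O(1)$ to (5). From now on, assume (E1)–(E3).

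### D.3 The Surplus of One Phase

Let $\pi_0$ be the density in Step 1 when $F=0$. Define

$$V(F)=-\frac1\beta\ln\mathbb E_{\pi_0}e^{-\beta F},\qquad \omega=\frac{\Delta^2}{2000\beta}.$$

**Lemma 10.** *A phase of $n$ rounds that starts with accumulated cost $F$ satisfies*

$$\mathcal L\le V(F+\phi)-V(F)+\frac{34n}\lambda+\begin{cases}-\omega&\text{if the threshold fires,}\\+\omega&\text{otherwise.}\end{cases}$$

*Proof.* Put $\alpha=\beta\|S\|_{\hat\Sigma}\le2\Delta$ and $\chi=\beta H\le2\Delta^2$.

*The algorithm's cost.* We first show $\bar r_i\le0.002h_i$. The function $\tilde r(z)=r_i(\hat m+\gamma Lz)$ is convex and nonnegative. It vanishes at zero and has Gaussian mean $h_i$. By convexity,

$$\bar r_i\le\tfrac12\tilde r(z_i)+\tfrac12\mathbb E\,\tilde r\Big(\frac{68\beta\sigma}\gamma LG\Big),\qquad z_i=-\frac{68\beta}\gamma L(S_{i-1}+M_i).$$

For a unit vector $z$, we have $\tilde r\ge\tilde r(z)$ on some halfspace containing $z$. That halfspace has Gaussian measure more than $1/7$, so $\tilde r(z)\le7h_i$. By convexity, $\tilde r(z)\le7\|z\|h_i$ on the unit ball. By (E2) and (E3), $\|z_i\|\le204\Delta/\gamma$, so the first term is at most $0.001h_i$.

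By (4) and (E1), $68\beta\sigma\|L\|/\gamma\le0.002$ for large $C_2$. By Jensen's inequality, the second term is at most $\frac12\mathbb E\tilde r(0.002G)\le0.001h_i$.

Next, (E1) gives $\frac12\|g_i\|_A^2\le34/\lambda$, and (E3) gives $\beta|\langle S,AM\rangle|\le34\alpha\eta$. Therefore

$$\beta\Big(\mathcal L-\phi(\hat m)-\frac{34n}\lambda\Big)\le-17\alpha^2+34\alpha\eta+0.002\chi .\tag{6}$$

*The increase of the potential.* Let $r=\sum_ir_i$, so that $\phi(x)=\phi(\hat m)+\langle S,x-\hat m\rangle+r(x)$. By Cauchy–Schwarz,

$$\beta\big(V(F+\phi)-V(F)-\phi(\hat m)\big)\ge-\tfrac12\ln\mathbb E_\pi e^{-2\beta\langle S,x-\hat m\rangle}-\tfrac12\ln\mathbb E_\pi e^{-2\beta r}.$$

Accuracy gives $\beta\|S\|_\Sigma\le\sqrt2\alpha$. By (F2), the first term on the right is at least $-16\alpha^2-2\alpha\eta$.

The second term is nonnegative. If $H\ge1$, Lemma 9 shows that it is at least $0.005(1-e^{-2\beta(H-1)})$. Since $\beta H\le1$, in either case it is at least $0.004(\chi-\beta)$.

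Subtracting these bounds from (6),

$$\beta\Big(\mathcal L-V(F+\phi)+V(F)-\frac{34n}\lambda\Big)\le-(\alpha^2+0.002\chi)+(36\alpha\eta+0.004\beta).$$

The second bracket is at most $\Delta^2/2000$. The first is nonnegative. If the threshold fires, then $\alpha\ge\Delta/2$ or $\chi\ge\Delta^2/2$, so the first bracket is at least $\Delta^2/1000$. $\square$

### D.4 Summing over Runs

Fix $w\in\mathcal C$, and let $F$ be the total cost of a run. The set $(1-1/T)w+\mathcal C/T$ has $\pi_0$-measure at least $T^{-p}e^{-p\ell/2}$. On this set, $F\le F(w)+2$. Hence

$$V(F)\le F(w)+2+\frac{3p\ell}{2\beta}\le F(w)+2\lambda .$$

Sum Lemma 10 over all phases, crediting $\omega$ to every phase and charging $2\omega$ to each phase in which the threshold does not fire. Within a run, the potentials telescope from $V(0)=0$.

A complete run is credited $k\omega\ge2\lambda$, which cancels its overhead of $2\lambda$. At most one run is incomplete. At most $p+1$ phases end without firing, and their total charge is $2\omega(p+1)\le\lambda$. Taking $w$ to be the best fixed point gives

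$$\mathcal X\le3\lambda+34T/\lambda\le37\lambda$$

on the good event. Together with (5), this proves Theorem 5. $\square$
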